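# Contact points and coordinate descent for the minimum volume enclosing ellipsoid of heavy-tailed data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The centred minimum volume enclosing ellipsoid (MVEE) of $m$ points in $\mathbb R^n$ may need $n(n+1)/2$ of them to determine it. Yet Tao, Zhang and Lu observed that coordinate descent (CD) solves large heavy-tailed instances to seven digits in about $7n$ iterations. We ask how much of this is due to the lengths of the points alone. Let the directions be arbitrary and the lengths independent, of Pareto or Student type with tail index $2\lambda$. We prove that the number of contact points in excess of $n$ has its generating function dominated by that of a Poisson variable of mean $\lambda n$. Thus Cauchy lengths give at most $3n/2$ contact points on average, for every $m$, and the constant is sharp. The CD and Wolfe–Atwood algorithms then reach accuracy $\epsilon\ge2^{-n}$ in $O(n^2\ln(1/\epsilon))$ expected iterations, again for every $m$. For uniformly random directions the bound improves to $O(n\ln(1/\epsilon))$, which is optimal in $n$. For nearly deterministic lengths, our general bound has a matching lower bound.

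**Keywords.** Minimum volume enclosing ellipsoid; contact points; coordinate descent; heavy tails

**MSC.** 90C25, 52A22, 60D05

## 1 Introduction

We consider the smallest ellipsoid centred at the origin that contains given points $x_1,\dots,x_m\in\mathbb R^n$. Its dual is the D-optimal design problem. Applications in statistics and geometry are surveyed in [22].

John [12] showed that $n(n+1)/2$ contact points always suffice to determine the ellipsoid. Gruber [11] showed that a typical symmetric convex body has exactly that many contact pairs. Fewer are enough if one accepts an approximate ellipsoid [14], or replaces the body by a carefully constructed nearby one [18, 19, 10]. These results do not bound the number of contact points of the given data.

The MVEE is computed by Newton-type methods [20], by reweighting all points at once [6], or by methods that select one point per iteration. The last group includes Khachiyan's algorithm [13], the Wolfe–Atwood (WA) algorithm [23, 3] and the CD algorithm of Tao, Zhang and Lu [21]. The WA algorithm reaches accuracy $\epsilon$ in $O(n\ln n+n/\epsilon)$ iterations. Bounds of the form $P+Q\ln(1/\epsilon)$ appear in [3, 21], Zhao [25] proved a global linear rate, and Li et al. [15] accelerated the final phase. All these linear rates involve condition numbers of the instance. Related condition numbers can be exponentially bad even for random polytopes [17].

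The experiments in [21, Section 5] look very different. At $\epsilon=10^{-7}$, CD averages 731 iterations for $(n,m)=(100,\,30000)$ and 3134 for $(500,\,500000)$. The data come from Todd's generator [22], a rotationally symmetric Cauchy distribution. **Why is the count proportional to $n$, and how much of the effect survives if only the lengths are random?**

Table 1 gives our answer for lengths of fixed tail index $2\lambda$. We know of no earlier bound on the linear rate for random data that is independent of $m$, or linear in $n$.

| Data | Contact points | Iterations |
|---|---|---|
| Arbitrary | $n(n+1)/2$ may be needed | $P+Q\ln(1/\epsilon)$, with $P,Q$ depending on the data |
| Random lengths, arbitrary directions | at most $(1+\lambda)n$ in mean | $O(n^2\ln(1/\epsilon))$ in mean, for $\epsilon\ge 2^{-n}$ |
| Random lengths, uniform directions, $m/n\to\infty$ | $(1+\lambda+o(1))n$ | $O(n\ln(1/\epsilon))$ with high probability |

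*Table 1. Earlier bounds (first row) and Theorems 1–3.*

The main idea is that the optimal weights are the gradient of a convex function of the logarithmic lengths. Moving the data along this gradient expands volume, and each excess contact point contributes to the expansion. A heavy-tailed density limits how much expansion is possible.

Several ingredients are borrowed. The change of variables is of the kind used in Alexandrov's maximum principle. Exponential shifts are known to produce sparse structures in graphs [16], and random costs are known to stabilize optimal solutions [4, 1]. The halving of the error comes from [13], and the view of an approximate solution as an exact solution of a perturbed problem comes from [3]. The water-filling weights of Section 4.2 have an analogue for multiple-access channels [24].

Section 2 recalls the model and the algorithms. Section 3 counts contact points, Section 4 counts iterations, and Section 5 gives lower bounds. Section 6 concludes, and the Appendix contains the random matrix estimates.

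### 1.1 Notations

The Euclidean norm is $\|\cdot\|$, the unit vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. We write $[k]=\{1,\dots,k\}$, $t_+=\max\{t,0\}$, and $\circ$ for the entrywise product. The positive constants $c,C$ may change from line to line. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Throughout, $n\ge2$ and $0<\epsilon\le1/2$.

## 2 Theory and Algorithms for the MVEE

### 2.1 Model and Optimality Conditions

Assume that the $x_i$ are nonzero and span $\mathbb R^n$. Put
$$M(u)=\sum_iu_ix_ix_i^\top,\qquad \kappa_i=\kappa_i(u)=x_i^\top M(u)^{-1}x_i .$$
After the weights are multiplied by $n$, the dual problem of [21] becomes
$$h^*=\min_{u\ge0}h(u),\qquad h(u)=-\ln\det M(u)+\mathbf 1^\top u-n .$$
We use the following standard facts [22]. For $u\ge 0$ with $M(u)\succ0$,
$$\nabla_ih=1-\kappa_i,\qquad \nabla^2_{ij}h=(x_i^\top M(u)^{-1}x_j)^2,\qquad u_i\kappa_i\le1,\qquad \sum_iu_i\kappa_i=n .$$

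**Definition 1.** A vector $u\ge0$ with $M(u)\succ0$ is *$\delta$-optimal* if $\kappa_i\le1+\delta$ for all $i$, and $\kappa_i\ge1-\delta$ whenever $u_i>0$. Let $G(\delta)$ be the supremum of $h(u)-h^*$ over such vectors.

The optimal solutions $u^*$ are the $0$-optimal vectors, so $u^*\le\mathbf 1$ and $\mathbf 1^\top u^*=n$. They share one matrix $M^*=M(u^*)$, and the MVEE is $\{x:x^\top(M^*)^{-1}x\le1\}$. The *contact set* is $S=\{i:\kappa_i(u^*)=1\}$, and $s=|S|\ge n$.

### 2.2 Random Lengths

Fix nonzero vectors $a_1,\dots,a_m$ spanning $\mathbb R^n$, and let $x_i=e^{\rho_i/2}a_i$.

**Assumption (H).** The $\rho_i$ are independent, and their densities satisfy
$$f_i(y+t)\ge e^{-\lambda t}f_i(y)\qquad(y\in\mathbb R,\ t\ge0).$$

We write $f$ for the joint density. By conditioning, the $a_i$ may also be random and independent of $\rho$.

Pareto lengths of index $\alpha$ satisfy (H) with $\lambda=\alpha/2$. So does the length of a $d$-dimensional Student vector with $\alpha$ degrees of freedom, for which $f_i(y)\propto e^{dy/2}(1+e^y/\alpha)^{-(\alpha+d)/2}$. Cauchy lengths have $\lambda=1/2$. For large $\lambda$, the assumption allows the lengths to be prescribed up to a relative noise of order $1/\lambda$.

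### 2.3 Algorithms

**Algorithm 1** (CD, [21]). Start from $u_0\ge0$ with $M(u_0)\succ0$. Until $u$ is $\epsilon$-optimal, repeat:

1. Among the indices with $\kappa_j>1$ or $u_j>0$, choose $j$ maximizing $|\kappa_j-1|$.
2. If $\kappa_j>1$, add $(\kappa_j-1)/\kappa_j^2$ to $u_j$. Otherwise replace $u_j$ by $(u_j+1-1/\kappa_j)_+$.

The WA algorithm keeps $\mathbf 1^\top u=n$ and chooses $j$ by the same rule. It then minimizes $h$ on the nonnegative part of the line through $u$ and $ne_j$. In either algorithm, a *drop* is an iteration that makes $u_j$ zero. Let $T(\epsilon)$ be the total number of iterations.

The next two lemmas are versions of estimates in [13, 3, 21].

**Lemma 1.** *No iteration increases $h$. If $u$ is not $\delta$-optimal and $\delta\le1$, an iteration other than a drop decreases $h$ by at least $\delta^2/8$. If CD starts at $u_0\le2\cdot\mathbf 1$ and is at $u$ after $T$ iterations, then $u\le2\cdot\mathbf 1$ and*
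$$\|u-u_0\|_1^2\le 8T\,(h(u_0)-h^*). \tag{2.1}$$

*Proof.* Write $\kappa=\kappa_j$. Adding $t$ to $u_j$ gains $\ln(1+t\kappa)-t$. The upward CD step therefore gains at least $\frac12(1-1/\kappa)^2\ge\frac12t^2$. The full downward step gains
$$\ln\kappa+1/\kappa-1\ge\frac{(1-\kappa)^2}{2\kappa}=\tfrac12(1-\kappa)|t| .$$
Both gains are at least $\delta^2/8$ when $|\kappa-1|>\delta$. By concavity, a truncated downward step still gains at least $\frac12(1-\kappa)|t|$.

A WA step other than a drop ends at a stationary point of $h$ on its line. This point is also stationary under scaling, since its weights sum to $n$. It therefore minimizes $h$ on the part of $\operatorname{span}\{u,e_j\}$ where $M\succ0$. Hence it gains at least as much as the untruncated CD step.

After an upward CD step, the new weight is at most $(2\kappa-1)/\kappa^2\le1$. So the bound $u\le2\cdot\mathbf 1$ is preserved. A downward step then has $|t|\le\min\{2,1/\kappa-1\}\le4(1-\kappa)$. Thus every step gains at least $t^2/8$, and Cauchy–Schwarz gives (2.1). ∎

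**Lemma 2.** *Put $T_0=|\operatorname{supp}u_0|+64(h(u_0)-h^*)$. For both algorithms,*
$$T(\epsilon)\le T_0+64\sum_{\delta\in\{1/2,1/4,\dots\},\ \delta>\epsilon}\frac{G(\delta)}{\delta^2}.$$

*Proof.* First count the iterations other than drops. By Lemma 1, at most $32(h(u_0)-h^*)$ occur before the first $\frac12$-optimal iterate. At most $32G(\delta)/\delta^2$ occur between the first $\delta$-optimal iterate and the first $\frac\delta2$-optimal one. Each drop removes an index that was present at the start or was added by one of these iterations. ∎

The Kumar–Yildirim initialization has $T_0=O(n\ln n)$ on every instance [14, 22].

## 3 The Number of Contact Points

### 3.1 The Optimal Value as a Function of the Lengths

Let $\Phi(\rho)=-h^*=\ln\det M^*$.

**Lemma 3.** *(a) The function $\Phi$ is convex and nondecreasing in each coordinate, and $\Phi(\rho+t\mathbf 1)=\Phi(\rho)+nt$. Every optimal $u^*$ is a subgradient of $\Phi$ at $\rho$.*

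*(b) On an open set $\Omega\subseteq\mathbb R^m$ of full measure, $u^*$ is unique, its support is $S$, and $s\le n(n+1)/2$. On $\Omega$ the function $\Phi$ is smooth. Its Hessian vanishes outside the $S\times S$ block, where it equals*
$$N=A^{-1}-U,\qquad A=(\nabla^2_{ij}h(u^*))_{i,j\in S},\qquad U=\operatorname{diag}(u_i^*)_{i\in S}.$$

*Proof.* (a) By the Cauchy–Binet formula,
$$\ln\det M(u)=\ln\sum_{|J|=n}\det(a_i)_{i\in J}^2\prod_{i\in J}u_ie^{\rho_i}.$$
For fixed $u$, this has the first three properties as a function of $\rho$. They pass to $\Phi=\max_u(-h)$. Its derivative in $\rho_i$ is $u_i\kappa_i$, which equals $u_i$ when $u$ is optimal. This gives the subgradient.

(b) Let $\Omega$ consist of those $\rho$ for which some optimal solution has support $S$, and the matrices $x_ix_i^\top$, $i\in S$, are linearly independent. On $\Omega$ the solution is unique and $A\succ0$.

Differentiating the equations $\kappa_i=1$, $i\in S$, gives
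$$d\rho_S=A(du_S+U\,d\rho_S).$$
By the implicit function theorem, they have a smooth local solution with derivative $N$. The strict inequalities $u_i>0$ on $S$ and $\kappa_i<1$ off $S$ persist nearby. Hence $\Omega$ is open and the Hessian formula holds.

The convex function $\Phi$ is differentiable almost everywhere, and there $u^*$ is unique by (a). A relation $\sum d_ix_ix_i^\top=0$ on its support implies $\sum d_i=\sum d_i\kappa_i=0$. Then $u^*+td$ is optimal for small $t$, so $d=0$.

Finally, suppose $i\in S$ and $u_i^*=0$. Then $M^*$ is also the optimal matrix when $x_i$ is deleted, so $\rho_i$ is determined by the other coordinates. Such $\rho$ form a null set. Thus $\Omega$ has full measure. ∎

Uniqueness of $u^*$ is asserted for all data in [21, Section 4.1]. It fails when a contact point is repeated, but Lemma 3 shows that it holds almost surely.

### 3.2 A Poisson Bound

**Lemma 4.** *On $\Omega$, $\det(I+t\nabla^2\Phi)\ge(1+t)^{s-n}$ for every $t\ge0$.*

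*Proof.* Put $q=s-n$. We have $A_{ii}=1$, $\operatorname{tr}U=n$ and $NA=I-UA$. Since $(A^2)_{ii}\ge1$,
$$\operatorname{tr}(NA)=q,\qquad \operatorname{tr}(NA^2)=s-\sum_{i\in S}u_i^*(A^2)_{ii}\le q .$$
Convexity of $\Phi$ gives $0\preceq N\preceq A^{-1}$. So the eigenvalues of $NA$ lie in $[0,1]$, and $\operatorname{tr}(NANA)\le q$.

Let $R=I+tN$. Apply Cauchy–Schwarz to the matrices $R^{-1/2}N^{1/2}$ and $R^{1/2}AN^{1/2}$:
$$q^2\le\operatorname{tr}(NR^{-1})\operatorname{tr}(NARA)\le\operatorname{tr}(NR^{-1})\,(1+t)q .$$
Thus $\frac d{dt}\ln\det R=\operatorname{tr}(NR^{-1})\ge q/(1+t)$. Integrate from $0$. ∎

**Theorem 1.** *Under (H), for all $m$, $n$ and $a_1,\dots,a_m$,*
$$\mathbb E\,(1+t)^{s-n}\le e^{\lambda nt}\qquad(t\ge0).$$
*In particular, $\mathbb E\,s\le(1+\lambda)n$.*

*Proof.* The map $\Psi(\rho)=\rho+t\nabla\Phi(\rho)$ is smooth on $\Omega$. It is injective, because convexity gives
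$$(\Psi(\rho)-\Psi(\rho'))^\top(\rho-\rho')\ge\|\rho-\rho'\|^2 .$$
The entries of $\nabla\Phi=u^*$ are nonnegative and sum to $n$. Hence (H) gives $f(\Psi(\rho))\ge e^{-\lambda nt}f(\rho)$. By a change of variables and Lemma 4,
$$1\ge\int_\Omega f(\Psi(\rho))\det(I+t\nabla^2\Phi(\rho))\,d\rho\ge e^{-\lambda nt}\,\mathbb E(1+t)^{s-n}.$$
The two sides of the claimed inequality agree at $t=0$. Comparing their derivatives there bounds the mean. ∎

The right side is $\mathbb E(1+t)^Z$ for a Poisson variable $Z$ of mean $\lambda n$. **So Cauchy lengths give at most $3n/2$ contact points on average, however many points there are and wherever they point.** Theorem 3 shows that the constant $1+\lambda$ cannot be lowered.

## 4 Convergence Analysis

### 4.1 Arbitrary Directions

Fix $\rho$ and an optimal $u^*$, and put
$$B(z)=\Phi(\rho+z)-\Phi(\rho)-z^\top u^* .$$
By Lemma 3, $B$ is convex and nonnegative, $B(0)=0$, and $B(z+t\mathbf 1)=B(z)$. The next lemma controls all $\delta$-optimal vectors through changes of one length at a time.

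**Lemma 5.** *For $\delta\le1/2$ we have $G(\delta)\le6n\delta$. For every real $k\ge|\operatorname{supp}u^*|$,*
$$G(\delta)\le2n\delta^2+\frac1k\sum_{i=1}^mB(-5k\delta e_i).$$

*Proof.* Let $u$ be $\delta$-optimal, and put $v_i=u_i\kappa_i$. Set $z_i=-\ln\kappa_i$ if $u_i>0$, and $z_i=-\ln(1+\delta)$ otherwise. For the data $\rho+z$, the weights $v$ produce the matrix $M(u)$ and satisfy the optimality conditions. Hence
$$h(u)-h^*=\Phi(\rho)-\Phi(\rho+z)+\sum_iv_i(e^{z_i}-1).$$
On the support of $u$ we have $e^{z_i}-1-z_i\le(1-\kappa_i)^2/\kappa_i\le2\delta^2$. Also $v^\top z\le\Phi(\rho+2z)-\Phi(\rho+z)$, since $v$ is a subgradient at $\rho+z$. Therefore
$$h(u)-h^*\le2n\delta^2+B(2z)-2B(z)\le2n\delta^2+B(2z).$$

The entries of $2z$ lie in an interval of length $2\ln\frac{1+\delta}{1-\delta}\le5\delta$. Subtract a multiple of $\mathbf 1$ to bring them into $[-5\delta,0]$. Then raise to zero the entries outside $\operatorname{supp}u^*$, and call the result $y$. Monotonicity of $\Phi$ gives
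$$B(2z)\le B(y)\le-y^\top u^*\le5n\delta,$$
which proves the first claim.

The vector $y$ has at most $k$ nonzero entries. By convexity,
$$B(y)\le\frac1k\sum_iB(ky_ie_i)\le\frac1k\sum_iB(-5k\delta e_i).\qquad∎$$

**Theorem 2.** *Assume (H), and let*
$$k=\min\{m,\ n(n+1)/2,\ (1+2\lambda)n+\log_2(1/\epsilon)\}.$$
*For CD and for WA, with any starting point, even one that depends on the data,*
$$\mathbb E\,[T(\epsilon)-T_0]\le64\,(8+13\lambda k)\,n\log_2(1/\epsilon).$$

*Proof.* For $\tau\ge0$, Assumption (H) gives
$$\mathbb E\,u_i^*(\rho-\tau e_i)=\int u_i^*(\rho)f(\rho+\tau e_i)\,d\rho\ge(1-\lambda\tau)\,\mathbb E\,u_i^*(\rho).$$
Almost surely, $B(-te_i)=\int_0^t[u_i^*(\rho)-u_i^*(\rho-\tau e_i)]\,d\tau$. Summing over $i$ and using $\sum_i u_i^*=n$, we obtain
$$\sum_i\mathbb E\,B(-te_i)\le\lambda nt^2/2 .$$
By Lemma 3 and Theorem 1 with $t=1$, we have $\mathbb P(s>k)\le\epsilon$. Use the first bound of Lemma 5 on this event and the second on its complement. For $\epsilon<\delta\le1/2$,
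$$\mathbb E\,G(\delta)\le6n\delta\epsilon+2n\delta^2+\tfrac{25}2\lambda kn\delta^2\le(8+13\lambda k)n\delta^2 .$$
Now apply Lemma 2. ∎

For fixed $\lambda$ and $\epsilon\ge2^{-n}$, the Kumar–Yildirim initialization thus gives $\mathbb E\,T(\epsilon)=O(n^2\ln(1/\epsilon))$.

### 4.2 Uniform Directions

**Assumption (U).** We have $x_i=r_i\theta_i$, where all the $r_i$ and $\theta_i$ are independent and the $\theta_i$ are uniform on the unit sphere. The $r_i$ have a fixed common law, $\rho_i=\ln r_i^2$ satisfies (H), and $y^\lambda\,\mathbb P(r_1^2>y)\to c_0\in(0,\infty)$ as $y\to\infty$. Finally, $n\to\infty$ and $m/n\to\infty$.

Pareto and Cauchy lengths qualify, and $m$ may grow arbitrarily fast. In this subsection, constants may depend on $\lambda$.

Sort the points so that $r_1\ge r_2\ge\cdots$. Rescale all lengths by one factor so that the *water-filling weights*
$$\bar u_i=(1-r_i^{-2})_+$$
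sum to $n$. This affects neither the algorithms nor the independence of the directions from the lengths. After rescaling, for each fixed $y>0$,
$$\frac{\#\{i:r_i^2>y\}}n\to(1+\lambda)y^{-\lambda}\ \text{in probability},\qquad \#\{i:r_i^2>n^{-2}\}\le n^{2+2\lambda}\ \text{w.h.p.} \tag{4.1}$$

To verify this, define $\tau\to\infty$ by $mc_0\tau^{-\lambda}=(1+\lambda)n$. Before rescaling, Chebyshev's inequality gives
$$\tfrac1n\#\{i:r_i^2>y\tau\}\to(1+\lambda)y^{-\lambda},\qquad \tfrac1n\sum_i(1-y\tau/r_i^2)_+\to y^{-\lambda}.$$
So the rescaling divides the squared lengths by $\tau(1+o(1))$. The second claim in (4.1) follows from Markov's inequality, since $\mathbb E\,\#\{i:r_i^2>\tau/(2n^2)\}=O(n^{1+2\lambda})$.

For an $n$-element set $J$, define $Y_J$ by $\det(\theta_i)_{i\in J}^2=e^{Y_J}n!/n^n$. Let $\Pi$ be the orthogonal projector onto $\{\theta_i:i\le n/2\}^\perp$. The following lemma is proved in the Appendix.

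**Lemma 6.** *We have $\mathbb E|Y_J|=O(\ln n)$. For a fixed integer $L\ge2$ and fixed $\beta>0$, the following hold w.h.p., with constants depending on $L$ and $\beta$.*

1. *$\sum_{i\le Ln}\theta_i\theta_i^\top\preceq CI$, and $(\theta_i^\top\theta_j)_{i,j\le n/2}\succeq cI$.*
2. *$\sum_{i\in J}\theta_i\theta_i^\top\succeq cI$ for all $J\subseteq[Ln]$ with $|J|\ge(1+\beta)n$.*
3. *$((\theta_i^\top\Pi\theta_j)^2)_{n/2<i,j\le Ln}\succeq cI$.*
4. *$Y_J\le n^{3/4}$ for all $n$-element sets $J\subseteq[n^L]\cap[m]$.*

**Lemma 7.** *Under (U), w.h.p. every $\delta$-optimal $u$ with $0\le\delta\le1/2$ satisfies*
$$\sum_{i:\,r_i>1}(u_i-\bar u_i)^2\le108n\delta+36n^{3/4}.$$

*Proof.* Sum the inequalities $\kappa_i\le3/2$ over $i\le2n$. By (4.1) and Lemma 6(2), this gives $\operatorname{tr}M(u)^{-1}\le Cn$. An index in the support has $\kappa_i\ge1/2$, hence $r_i^2>n^{-2}$ for large $n$. So (4.1), Lemma 6(4) and Cauchy–Binet give
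$$\det M(u)=\frac{n!}{n^n}\sum_{|J|=n}e^{Y_J}\prod_{i\in J}u_ir_i^2\le\frac{n!}{n^n}\,e^{n^{3/4}}\prod_i(1+u_ir_i^2).$$

For the reverse estimate at $\bar u$, let $\pi$ be the law of a set that contains each $i$ independently with probability $\bar u_i$. Since $\bar u_ir_i^2/(1+\bar u_ir_i^2)=\bar u_i$,
$$\det M(\bar u)=\frac{n!}{n^n}\prod_i(1+\bar u_ir_i^2)\sum_{|J|=n}\pi(J)e^{Y_J}.$$
If a sum of independent Bernoulli variables has an integer mean, that integer is a mode [7]. Here $|J|$ has mean $n$ and is at most $Cn$, so $\pi(|J|=n)\ge c/n$.

Given the lengths, the $\pi$-average of $Y_J$ over $n$-element sets has expected absolute value $O(\ln n)$. By the inequalities of Jensen and Markov, the last sum is at least $e^{-n^{3/4}}$ w.h.p.

Put $\phi_i(t)=t-\ln(1+tr_i^2)$. The two estimates and Lemma 5 give
$$\sum_i[\phi_i(u_i)-\phi_i(\bar u_i)]\le h(u)-h(\bar u)+2n^{3/4}\le6n\delta+2n^{3/4}.$$
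Each $\bar u_i$ minimizes $\phi_i$ on $[0,\infty)$, and $u_i\le2$. If $r_i>1$, then $\phi_i''(t)=(t+r_i^{-2})^{-2}\ge1/9$ on $[0,2]$. The claim follows. ∎

**Theorem 3.** *Under (U), $s/n\to1+\lambda$ in probability. There are $C,\delta_0>0$, depending only on $\lambda$, such that w.h.p. the following hold for both CD and WA.*

*(a) $T(\epsilon)\le T_0+Cn\ln(1/\epsilon)$ for all starting points and all $\epsilon$.*

*(b) If $u_0$ puts weight one on the $n$ longest points and zero elsewhere, then $T(\epsilon)\le Cn\ln(1/\epsilon)$. For $\epsilon\le\delta_0$, also $T(\epsilon)\ge\lambda n/2$.*

*Proof. Step 1: many weights are bounded below.* Fix $\gamma\in(0,1/2)$. By (4.1), there are $((1+\lambda)(1-2\gamma)^\lambda+o(1))n$ indices with $\bar u_i>2\gamma$. By Lemma 7, a $\delta$-optimal $u$ has $u_i\ge\gamma$ at all but $(108n\delta+36n^{3/4})/\gamma^2$ of them.

Taking $\delta=0$ and $\gamma$ arbitrarily small shows that $\mathbb E(1+\lambda-s/n)_+\to0$. Together with $\mathbb E\,s\le(1+\lambda)n$, this proves $s/n\to1+\lambda$.

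Now fix $\gamma$, and then $\delta_0\le1/2$, so small that every $\delta_0$-optimal $u$ has at least $(1+\lambda/2)n$ indices with $r_i>1$ and $u_i\ge\gamma$. Lemma 6(2) gives $M(u)\succeq cI$. Every index in the support then has $r_i^2\ge c/2$. By (4.1), there is a constant integer $L\ge2$ such that all $\delta_0$-optimal vectors are supported on $[Ln]$.

*Step 2: curvature on $[Ln]$.* Let $\bar M=\sum_{i\le Ln}x_ix_i^\top$ and $K=(x_i^\top\bar M^{-1}x_j)_{i,j\le Ln}$. For $d\in\mathbb R^{Ln}$ and $D=\sum d_ix_ix_i^\top$, define the seminorm
$$|d|_K^2=d^\top(K\circ K)d=\operatorname{tr}(\bar M^{-1}D\bar M^{-1}D).$$
Since $K$ is an orthogonal projector, the Schur product theorem gives $|d|_K\le\|d\|$. We claim that $|d|_K\ge c\|d\|$.

Write $d=d'+d''$, where $d'$ consists of the coordinates $i\le n/2$. Let $X_1$ have the corresponding points as columns. By (4.1), $c\le r_i\le C$ for $n/2<i\le Ln$. Lemma 6(1) gives $\bar M\preceq X_1X_1^\top+CI$ and $X_1^\top X_1\succeq cI$. Hence
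$$\bar M^{-1}\succeq\Pi/C,\qquad X_1^\top\bar M^{-1}X_1\succeq cI .$$
The quantity $\operatorname{tr}(HDHD)$ is monotone in $H\succeq0$. So the first inequality and Lemma 6(3) give $|d|_K\ge c\|d''\|$. The second inequality and the Schur product theorem give
$$c\|d'\|\le|d'|_K\le|d|_K+\|d''\| .$$
This proves the claim.

*Step 3: the gap.* Let $u$ be $\delta$-optimal with $\delta\le\delta_0$, and put $d=u-u^*$. On the segment from $u^*$ to $u$ we have $M\preceq2\bar M$, so $d^\top\nabla^2h\,d\ge c\|d\|^2$ there. Since $\nabla h(u^*)^\top d\ge0$, Definition 1 gives
$$c\|d\|^2\le\nabla h(u)^\top d\le\delta\|d\|_1\le\delta\sqrt{Ln}\,\|d\| .$$
Thus $h(u)-h^*\le\nabla h(u)^\top d\le Cn\delta^2$. For $\delta_0<\delta\le1/2$, the same bound follows from $G(\delta)\le6n\delta$. Lemma 2 now proves (a).

For (b), the Cauchy–Binet formula and Hadamard's inequality give
$$\det M^*\le\prod_{i\le n}r_i^2\sum_{|J|=n}\prod_{i\in J}u_i^*\le\frac{n^n}{n!}\prod_{i\le n}r_i^2 .$$
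Hence $h(u_0)-h^*\le2n-Y_{[n]}\le3n$ w.h.p., and $T_0=O(n)$. The lower bound holds because the support must grow from $n$ to $(1+\lambda/2)n$, and it gains at most one index per iteration. ∎

## 5 Lower Bounds for the CD Algorithm

Theorem 2 allows arbitrary directions and starting points. We now examine how far it can be improved in that generality.

Let the $a_i$ be unit vectors, and let the $\rho_i$ be independent exponential variables of rate $\lambda$. Put $b_i=e^{-\rho_i}$ and $w_i=u_i/b_i$. Then $b_i$ has density $\lambda b^{\lambda-1}$ on $(0,1)$, and
$$M(u)=W(w):=\sum_iw_ia_ia_i^\top,\qquad h=-\ln\det W(w)+b^\top w-n .$$
In both examples, the starting point depends on the data but not on $\epsilon$, and $T_0=O(n^2)$. Where it is not specified, it is taken to be optimal. The constants $c,C$ in this section are absolute.

### 5.1 A Fixed Tail Index

**Proposition 1.** *Let $n$ be a power of two and $\lambda\ge33$. There are $2n$ directions and a choice of starting point for which*
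$$\liminf_{\epsilon\to0}\frac{\mathbb E\,T(\epsilon)}{\ln(1/\epsilon)}\ge c\lambda n^{3/2}.$$

*Proof.* Take the standard basis and a normalized Hadamard basis, indexed by $J_1$ and $J_2$. Put $\Gamma=\sum_{J_1}b_i-\sum_{J_2}b_i$. Since $\mathbb E(1/b_i-1)=1/(\lambda-1)$, the event
$$\mathcal E=\Big\{\sum_i(1/b_i-1)\le n/8\Big\}$$
has probability at least $1/2$. Assume that $\mathcal E$ holds and $\Gamma>0$. Then $\Gamma\le n/8$.

Suppose $u\le2\cdot\mathbf 1$ has $u_i=0$ and $\kappa_i\le1$ for an index $i$ in one basis. Then $a_i^\top M(u)a_i\ge1$, so the $w$-weights of the other basis sum to at least $n$. On $\mathcal E$, its $u$-weights therefore sum to at least $3n/4$. We use this observation twice.

Start at $w^*+t(\mathbf 1_{J_1}-\mathbf 1_{J_2})$, where $t=\min_{J_2}w_j^*\le9/8$. This change preserves $M^*$ and all the $\kappa_i$. The starting weights are at most $1$ where $u_i^*>0$, since $\kappa_i=1$ there, and at most $t$ elsewhere. The gap is $t\Gamma\le2\Gamma$, and the total weight is $n+t\Gamma\le5n/4$. By the observation, $J_2$ initially carries weight at most $n/2$.

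Now let $\Gamma>2n\epsilon$. At the final iterate,
$$\sum_{J_1}b_i\kappa_i=\operatorname{tr}M(u)^{-1}=\sum_{J_2}b_i\kappa_i .$$
This forces $\kappa_i<1-\epsilon$, and hence $u_i=0$, for some $i\in J_1$. So $J_2$ finally carries weight at least $3n/4$. By (2.1), $T(\epsilon)\ge n^2/(256\Gamma)$.

The set $\mathcal E$ is convex in $b$ and symmetric in the two bases. Conditionally on $\mathcal E$, the variable $\Gamma$ thus has an even log-concave density $p$, with variance at most $4n/\lambda^2$. This density is continuous and maximal at zero, so $p(0)\ge c\lambda/\sqrt n$. Integrate $n^2p(\gamma)/(256\gamma)$ over $\gamma>2n\epsilon$. ∎

Thus random lengths alone give linearly many contact points, but they do not guarantee a linear expected number of iterations per digit.

### 5.2 Nearly Deterministic Lengths

For $M\succ0$, let $\mathcal P(M)$ be the polytope $\{w\ge0:W(w)=M\}$. The next lemma is proved in the Appendix.

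**Lemma 8.** *For large $n$ there are $m\le Cn^2$ unit vectors with the following properties.*

1. *If $W(d)$ is a multiple of $I$, then $\|d\|_1\ge cn\|d\|$.*
2. *The matrix $I$ is not in the span of fewer than $n(n+1)/2$ of the $a_ia_i^\top$.*
3. *$\mathcal P(I)$ is nonempty, and $\mathbb E\max_{w\in\mathcal P(I)}\xi^\top w\ge2n$ for independent standard exponential variables $\xi_i$.*

**Theorem 4.** *For these directions and every $\lambda\ge\lambda_0(n)$, there is a choice of starting point for which*
$$\liminf_{\epsilon\to0}\frac{\mathbb E\,T(\epsilon)}{\ln(1/\epsilon)}\ge c\lambda n^3 .$$
*This matches Theorem 2 up to an absolute constant.*

*Proof. Step 1: near-ties between vertices are frequent.* For an edge $\sigma=[v,v']$ of $\mathcal P(I)$, put $d_\sigma=v-v'$. Let $F_\sigma\subseteq d_\sigma^\perp$ be the set of positive vectors $\xi$ whose set of maximizers on $\mathcal P(I)$ is $\sigma$. Let $\mu_\sigma$ be the surface integral of $\exp(-\mathbf 1^\top\xi)$ over $F_\sigma$. We claim that
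$$\sum_\sigma\mu_\sigma\|d_\sigma\|\ge cn. \tag{5.1}$$

Let $\xi$ have independent standard exponential entries, and let $v$ be its maximizer. Let $y_i\in[0,v_i]$ be the increase of $v_i$ as the $i$th coordinate grows from $0+$ to $\xi_i$. Along almost every such line, $v_i$ is a nondecreasing step function. It jumps by $|d_{\sigma,i}|$ on crossing $F_\sigma$. Projection of $F_\sigma$ along $e_i$ has Jacobian $|d_{\sigma,i}|/\|d_\sigma\|$, so
$$\mathbb E\,y_i=\sum_\sigma\mu_\sigma d_{\sigma,i}^2/\|d_\sigma\| .$$
The left side of (5.1) is therefore $\sum_i\mathbb E\,y_i$.

Since $v_i-y_i$ is independent of $\xi_i$ and $\sum_i v_i=n$, Lemma 8(3) gives $\mathbb E\,\xi^\top y\ge n$. Lemma 8(1) gives $\|y\|\le\|v\|\le C$. For any $\ell>0$, it follows that
$$n\le\ell\sum_i\mathbb E\,y_i+C\big(m\,\mathbb E[\xi_1^2;\,\xi_1>\ell]\big)^{1/2}.$$
A large constant $\ell$ makes the last term at most $n/2$. This proves (5.1).

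*Step 2: passage to the ellipsoid problem.* Now put $\xi_i=\lambda(1-b_i)$. As $\lambda\to\infty$, the density of $\xi$ tends to $\exp(-\mathbf 1^\top\xi)$, uniformly on bounded subsets of the positive orthant. With $M=W(w)$,
$$h=(\operatorname{tr}M-\ln\det M-n)-\xi^\top w/\lambda. \tag{5.2}$$
Since $\mathcal P(I)$ is nonempty, $h^*\le0$. As $b^\top w^*=n$, it follows that $M^*\to I$, uniformly for bounded $\xi$. Also, $w^*$ maximizes $\xi^\top w$ on $\mathcal P(M^*)$.

By Lemma 8(2), for $M$ near $I$ the polytope $\mathcal P(M)$ has the same feasible bases as $\mathcal P(I)$. It has the same normal cones, and its vertices $v(M)$ depend continuously on $M$. Its edge vectors are the $d_\sigma$ multiplied by factors in $[1/2,2]$.

Choose a compact part $F'_\sigma$ of each $F_\sigma$ carrying at least half of $\mu_\sigma$. Consider the vectors
$$\xi=\xi'+\gamma\,d_\sigma/\|d_\sigma\|,\qquad \xi'\in F'_\sigma,\quad 0<\gamma\le\gamma_0 .$$
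For small $\gamma_0$, these sets are disjoint and lie in the positive orthant. Moreover, the ball of radius $\gamma$ about $\xi$ lies in the normal cone of the endpoint $v$.

Take $\gamma_0$ small and then $\lambda$ large. We may assume on these sets that $M^*$ is near $I$, all $b_i\ge1/2$, and the density is at least $\frac12\exp(-\mathbf 1^\top\xi')$.

*Step 3: crossing an edge is slow.* For such $\xi$ we have $w^*=v(M^*)$. Start at the other endpoint $v'(M^*)$. Then $u_0\le2\cdot\mathbf 1$, and the gap is at most $2\gamma\|d_\sigma\|/\lambda$.

Let $w$ be the final iterate and $M=W(w)$. Since $\kappa_i(u^*)\le1$, Lemma 5 gives
$$\operatorname{tr}((M^*)^{-1}M)-\ln\det((M^*)^{-1}M)-n\le h-h^*\le6n\epsilon .$$
So $M\to M^*$ uniformly as $\epsilon\to0$. Comparing $w$ with $v(M)$ in (5.2), and using the ball in the normal cone, we get
$$\gamma\|v(M)-w\|\le\xi^\top(v(M)-w)\le6n\lambda\epsilon .$$
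Hence $w\to w^*$ uniformly over $\gamma\ge\sqrt\epsilon$. For small $\epsilon$, the weights $u$ have therefore moved an $\ell_1$-distance of at least $\|d_\sigma\|_1/8$. By (2.1) and Lemma 8(1),
$$T(\epsilon)\ge\frac{c\lambda\|d_\sigma\|_1^2}{\gamma\|d_\sigma\|}\ge\frac{c\lambda n^2\|d_\sigma\|}{\gamma}.$$
Integrate over $\xi'\in F'_\sigma$ and $\sqrt\epsilon\le\gamma\le\gamma_0$, sum over $\sigma$, and apply (5.1). ∎

## 6 Conclusions

We have separated the effects of lengths and directions on the centred MVEE problem.

1. Lengths of tail index $2\lambda$ satisfying (H) give at most $(1+\lambda)n$ contact points on average, with a Poisson upper tail. The constant is sharp.
2. They also give CD and WA a linear rate that does not deteriorate with $m$. For CD with large $\lambda$ and the worst starting point, the expected cost per digit has exact order $\lambda n^3$.
3. With uniform directions, $O(n)$ iterations per digit suffice. This is the scaling reported in [21].

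Our upper bounds treat CD and WA alike, so they do not decide the small advantage of CD observed in [21]. The lower bounds of Section 5 use specially chosen starting points.

Two questions remain. For fixed $\lambda$ and arbitrary directions, there is a gap between the exponents $3/2$ and $2$. Also, the usual lifting of the problem with a free centre does not preserve (H), so that case needs a further argument.

## 7 Appendix

*Proof of Lemma 6.* Write $\theta_i=g_i/\|g_i\|$ with standard Gaussian vectors $g_i$.

(1) W.h.p., $\|g_i\|^2/n\in[1/2,2]$ for all $i\le Ln$. The singular values of a $p\times q$ Gaussian matrix, $p\ge q$, lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ [8]. Both claims follow.

(2) For a fixed unit vector $v$, the variables $\sqrt n\,\theta_i^\top v$ are independent and have uniformly bounded densities. The volume of a Euclidean ball gives
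$$\mathbb P\Big(\sum_{i\in J}(\theta_i^\top v)^2\le\eta^2\Big)\le(C\eta)^{|J|}.$$
By (1), it suffices to test $v$ in a net of mesh $c\eta$ and size $(C/\eta)^n$. The total failure probability is at most $2^{Ln}(C/\eta)^n(C\eta)^{(1+\beta)n}$. This tends to zero for a small constant $\eta$.

(3) Condition on $\Pi$, which has rank $d=\lceil n/2\rceil$. For $i>n/2$, the vectors $\hat\theta_i=\Pi\theta_i/\|\Pi\theta_i\|$ are independent and uniform on the unit sphere of its range. W.h.p., $\|\Pi\theta_i\|\ge1/2$ for all $n/2<i\le Ln$.

Put $R_{ij}=(\hat\theta_i^\top\hat\theta_j)^2-1/d$ for $i\ne j$, and $R_{ii}=0$. Spherical moments give, for distinct $i,j,k$,
$$\mathbb E R_{ij}^4=O(n^{-4}),\qquad \mathbb E[R_{ij}R_{jk}\mid\hat\theta_i,\hat\theta_k]=\frac{2R_{ik}}{d(d+2)} .$$
In $\mathbb E\operatorname{tr}R^4$, each term with four distinct indices is thus $O(n^{-6})$. Each of the other $O(n^3)$ terms is $O(n^{-4})$ by Hölder's inequality. So $\|R\|\to0$ in probability. The matrix $((\hat\theta_i^\top\hat\theta_j)^2)$ equals $(1-1/d)I+\mathbf 1\mathbf 1^\top/d+R$, and the claim follows.

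(4) The squared determinant of $n$ Gaussian vectors is distributed as a product of independent variables $\chi_1^2,\dots,\chi_n^2$. Also, $\|g_i\|$ is independent of $\theta_i$, and $\mathbb E\|g_i\|^{2p}\ge n^p$. For integers $p\ge1$ this gives
$$\mathbb E\,e^{pY_J}\le\prod_{j=0}^{p-1}\binom{n+2j}{2j}\le(n+1)^{p(p-1)} .$$
With $p=\lceil\sqrt n\rceil$, we obtain $\mathbb P(Y_J>n^{3/4})\le\exp(O(n\ln n)-n^{5/4})$. Take a union bound over at most $n^{Ln}$ sets.

Finally, $p=1$ gives $\mathbb E(Y_J)_+\le1$. The bounds $\ln k-2/k\le\mathbb E\ln\chi_k^2\le\ln k$ give $\mathbb E\,Y_J\ge-\sum_{k\le n}2/k$. Hence $\mathbb E|Y_J|=O(\ln n)$. ∎

*Proof of Lemma 8.* Take $m=C_0n^2$ independent uniform unit vectors, where $C_0$ is a large integer constant. Property (2) holds almost surely, because a random $aa^\top$ avoids any fixed proper subspace of the symmetric matrices.

For (1), we use the restricted isometry theorem of Fengler and Jung [9, Corollary 1 and Section II.C], which rests on [2]. For $m=C_0n^2$, it states that w.h.p.
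$$\tfrac12\|d\|\le\Big\|\sum_id_i(a_ia_i^\top-I/n)\Big\|_F\le2\|d\|$$
for all $d$ with at most $k=\lfloor cn^2\rfloor$ nonzero entries, where $c$ depends on $C_0$.

If $W(d)$ is a multiple of $I$, the matrix in this display vanishes. Split $d$ into blocks $d^1,d^2,\dots$ of size $k$, in decreasing order of absolute value. Then $\sum_{j\ge2}\|d^j\|\le\|d\|_1/\sqrt k$ and $\|d^1\|\le4\sum_{j\ge2}\|d^j\|$. This proves (1).

For (3), let $Y$ be symmetric, traceless and nonzero, and put $Z=g^\top Yg$ for a standard Gaussian $g$. Then $\mathbb EZ=0$ and $\mathbb EZ^4\le15(\mathbb EZ^2)^2$. Hence $\mathbb P(Z>0)\ge1/60$.

The sets $\{a:a^\top Ya>0\}$ form a class of VC dimension at most $n^2$. By the $\varepsilon$-net theorem [5], $Cn^2$ independent samples meet all members of probability at least $1/60$, w.h.p. For large $C_0$, this applies to the vectors $a_i$ with $\xi_i\ge4$.

By separation, zero then lies in the convex hull of the corresponding matrices $a_ia_i^\top-I/n$. So some $w\in\mathcal P(I)$ has $\xi^\top w\ge4n$. By Fubini's theorem, we can fix directions satisfying (1) and (2) for which this has probability at least $1/2$ over $\xi$. ∎
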